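# The Sample Complexity of Nonlinear Multi-view Source Recovery: A Staircase beyond First-order Dominance

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples are needed to recover Gaussian sources from nonlinear views under partial latent observability. Each source has at most $m$ coordinates, and the nonzero canonical correlations lie in $[\tau,\rho]$. The learner receives features that span each source together with boundedly many nonlinear functions of it. We give explicit thresholds $\tau_2=\rho^2>\tau_3=\rho^3>\tau_4>\cdots>0$ such that, for $\tau_q<\tau<\tau_{q-1}$, the minimax sample complexity is $m^{q/2}$ up to a factor $\log^2 m$. First-order dominance, $\tau>\rho^2$, is thus the first step of an infinite staircase that constrains every method. The lower bound holds even when each view has only one surplus coordinate. A polynomial-time cumulant correction of canonical correlation analysis (CCA) attains the upper bound. It needs no dominance, overlap ranks, or spectral compatibility, and returns one encoder of minimal dimension per view together with the visibility pattern. For aligned loadings, we also determine how the thresholds depend on the number of views that share each factor.

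## 1 Introduction

Nonlinear CCA recovers Gaussian sources up to affine maps when the weakest canonical correlation exceeds the square of the strongest (Han et al., 2026a;b). Anonymous (2027) show that under partial observability this does not suffice for the sum-of-correlations objective (SUMCOR) with one encoder per view. Nonlinear functions of strong factors can displace weak factors, which they call *representation drift*.

They restore recovery under any one of three hypotheses: global dominance, pairwise dominance with known overlap ranks, or extra width with a spectral compatibility condition. The last of these leaves the source hidden among nonlinear features. They list rank estimation and finite-sample guarantees as open problems.

These results concern population optima of particular objectives, so they leave open whether a better method would avoid drift at no cost. We ask: *How much data does any method need to tell a weak source direction from a nonlinear function of the strong ones?*

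- **Unavoidable drift.** Below the $q$-th threshold, a random polynomial of the strong factors imitates a weak factor so well that every learner needs $\Omega(m^{(q+1)/2})$ samples.
- **Optimal recovery.** Above that threshold, cumulants of order at most $q$ recover the sources, overlap ranks, and visibility pattern from $O(m^{q/2}\log^2m)$ samples, for arbitrary loadings.
- **The role of visibility.** For aligned loadings we find the exact thresholds when each factor is seen by at least $L$ views. If one view is observed twice through the same map, $O(m^2\log^2m)$ samples suffice for every spectrum.

## 2 Related Work

**Population identifiability.** The Hermite analysis of Gaussian pairs goes back to Mehler and Lancaster (1958). It underlies the guarantees of Han et al. (2026a;b), Klindt et al. (2026), and Anonymous (2027). Yao et al. (2024) identify partially shared blocks up to smooth bijections. At the population level, dominance can be bypassed. Sprekeler et al. (2014) successively remove functions of the sources already found. Wang & Gao (2026) impose joint Gaussianity on an information-preserving shared encoder. Our algorithm shares the strong-to-weak order of the former, but uses a cumulant filter of optimal degree.

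**Finite samples and feature suppression.** Han et al. (2026a) prove consistency under dominance, and Han et al. (2026b) give rates for fixed encoders that already identify the sources. Lyu & Fu (2022) give upper bounds for contrastive nonlinear ICA. Feature suppression is documented for contrastive losses (Chen et al., 2021), and a sample can certify only limited mutual information (McAllester & Stratos, 2020). We know of no earlier matching bounds for source recovery in this model.

**Techniques.** Rates of the form $m^{q/2}$ appear as computational barriers in non-Gaussian component analysis and multi-index models (Diakonikolas et al., 2017; Damian et al., 2025). Ours is information-theoretic. That high-degree polynomials resemble noise in high dimension is familiar from Kong & Valiant (2018) and Ghorbani et al. (2021). We realize a signed power series as a cross-covariance as Krivine (1979) did, and pair moment matching with polynomial approximation as in Wu & Yang (2019). The filter rests on the identity of Price (1958), and its estimator on the cumulant formula of Good (1975).

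## 3 Problem Setup and Preliminaries

**Notation.** We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\mathrm{cum}$ for joint cumulants, and $(x)_r=x(x-1)\cdots(x-r+1)$. Throughout, $0<\tau\le\rho<1$, $m\ge2$, $K\ge1$, $q\ge2$, and $J:=\lfloor q/2\rfloor-1$.

### 3.1 Multi-view Model and Recovery Target

We use the model of Anonymous (2027). For views $i\in[N]$,
$$s_i=B_iP_ic+\epsilon_i\in\mathbb R^{m_i},\qquad x_i=g_i(s_i)\in\mathbb R^{d_i}.$$
Here $P_i$ selects the coordinates $\mathcal V_i$ of the latent vector $c$, and $B_i$ is invertible. Let $u_i=\mathrm{Cov}(s_i)^{-1/2}s_i$ and $R_{ij}=\mathrm{Cov}(u_i,u_j)$.

**Assumption 1 (Gaussian sources).** The vectors $c,\epsilon_1,\dots,\epsilon_N$ are independent standard Gaussians, and $m_i\le m$. For $i\ne j$, the nonzero singular values of $R_{ij}$ lie in $[\tau,\rho]$. Moreover, $\sum_{j\ne i}(R_{ij}R_{ij}^\top)^{1/2}\succeq I/K$.

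The last condition is a quantitative form of cross-view coverage. The rank of $R_{ij}$ is the overlap rank $r_{ij}=|\mathcal V_i\cap\mathcal V_j|$.

**Assumption 2 (Existence of an affine readout).** Each $x_i$ is an unknown invertible affine image of $(u_i,\psi_i(u_i))$. The unknown function $\psi_i$ is smooth, centered, whitened, and uncorrelated with $u_i$. For $0\le l\le q$, the $L^{24q}$ norm of $\|\nabla^l\psi_i\|_F$ is at most $K$.

This is the usual realizability assumption. The vector $x_i$ may be raw data, a dictionary of features, or an overcomplete representation such as that of Theorem 4.3 of Anonymous (2027). The surplus $d_i-m_i$ is at most $K^2$. By hypercontractivity, boundedly many polynomials of bounded degree satisfy the assumption with $K$ independent of $m$.

A model is **aligned with redundancy $L$** if every latent is seen by at least $L$ views and $B_i=Q_i\,\mathrm{diag}(b_a)_{a\in\mathcal V_i}$ with $Q_i$ orthogonal.

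A learner receives $n$ independent copies of $(x_1,\dots,x_N)$ and returns square-integrable encoders $\hat f_i$ of dimension at most $m_i$. They need not be affine. We measure recovery by $\gamma_{\min}(\hat f_i)$, the smallest of the $m_i$ population canonical correlations between $s_i$ and $\hat f_i(x_i)$.

### 3.2 Higher-order Dominance Thresholds

For $L\ge2$, put $[z]_L=\max\{z,-z/(L-1)\}$ and define
$$\tau_{q,L}:=\min_{\substack{\deg p\le J\\ p(0)=1}}\ \max_{\ell\ge q}\ \rho^\ell\,[p(\ell)]_L, \tag{1}$$
where $p$ is a real polynomial and $\ell$ an integer. We write $\tau_q:=\tau_{q,2}$ and note that $[z]_2=|z|$.

**Proposition 1 (Thresholds).** *Let $\delta=\log(1/\rho)$.*

1. *Some minimizer in (1) satisfies $0\le p\le1$ on $[0,q]$.*
2. *We have $\tau_{2,L}=\rho^2$, $\tau_{3,L}=\rho^3$, $\tau_{4,L}\le 1/(4e\delta(L-1))$, and $0<\tau_{q+1,L}\le\rho\,\tau_{q,L}$.*
3. *The least $q$ with $\tau>\tau_q$ is $\Theta(\log(1/\tau))$ as $\tau\to0$ with $\rho$ fixed. It is $\Theta((1-\rho)^{-1/2})$ as $\rho\to1$ with $\tau$ fixed.*

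The proof is in Appendix A.

## 4 Theory

### 4.1 Representation Drift for Every Learner

**Theorem 4.1 (Lower bound).** *Fix $L\ge 2$, $\tau<\tau_{q,L}$, $\gamma,\varepsilon\in(0,1)$, and $C_0$. There is $c_0>0$ such that the following holds for all large $k$.*

*Take any visibility pattern with $m\le C_0k$ in which every latent is shared and at least $2k$ latents are seen by exactly the views $1,\dots,L$. For every learner using $n\le c_0k^{(q+1)/2}$ samples, there is an aligned model with this pattern on which*
$$\Pr\big(\gamma_{\min}(\hat f_1)\ge\gamma\big)\le\varepsilon .$$
*In this model all nonzero canonical correlations equal $\rho$ or $\tau$, and $d_i\le m_i+1$. Each $g_i$ is a polynomial of degree bounded independently of $k$ and has a linear left inverse.*

*Proof sketch.* The dual of (1) gives a power series that vanishes to order $q$ at zero and is flat at $\rho$, where it equals $\tau$. We use it as the cross-covariance kernel of random polynomials of the strong factors. Vanishing at zero hides the dependence between samples, and flatness hides the dependence within a sample. Rotating this forged feature among $k$ true weak factors forces the learner to acquire order $k$ bits about it. Appendix B gives the full proof. □

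The construction also limits training objectives, whatever the observation maps are.

**Corollary 1 (Minibatch objectives and overlap ranks).** *Let $\tau<\tau_{q,L}$ and $k\to\infty$.*

1. *Let $L$ aligned views with arbitrary invertible $g_i$ share $k$ factors of correlation $\rho$ and $k'$ factors of correlation $\tau$. Take any $[0,1]$-valued loss of a batch of $n$ representation tuples, with $k'n=o(k^{\lfloor q/2\rfloor})$. Some encoders of dimension $k+k'$ ignore all $k'$ weak factors, yet have expected loss at most $o(1)$ above that of the true sources.*
2. *No test using $o(k^{\lfloor q/2\rfloor})$ samples distinguishes overlap rank $k$ from $k+1$ with nonvanishing worst-case advantage.*

### 4.2 Cumulant-filtered CCA: Recovery without Dominance

We describe the population algorithm for a given $L$ with $\tau>\tau_{q,L}$. Center and whiten each $x_i$, and let $C_{ij}=\mathrm{Cov}(x_i,x_j)$. Write the minimizer from Proposition 1 as $p(x)=\sum_{r=0}^Jc_r(x)_r$, and set
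$$\Lambda=\sum_r|c_r|q^r,\qquad \sigma^2=\max\{\rho,\ \tau_{q,L}/\tau\}<1.$$
Fix a smooth nondecreasing $\phi$ that equals $0$ on $(-\infty,\sigma]$ and $1$ on $[1,\infty)$.

The algorithm maintains matrices $\Pi_i$ that weight the source directions found so far. For a pair $i,j$, let $(y_i,y_j)=\Sigma^{-1}(x_i,x_j)$, where $\Sigma$ is the joint covariance. With $D=\Pi_iC_{ij}$, define
$$\mathcal K_{ij,r}=\sum_{a_1,a_1',\dots,a_r,a_r'}\mathrm{cum}\big(x_i,x_j^\top,y_{ia_1},y_{ja_1'},\dots,y_{ia_r},y_{ja_r'}\big)\prod_{h=1}^rD_{a_ha_h'} .$$
Let $Y_{i,\ell}$ be the cumulant tensor of $x_i$ of order $\ell+1$, flattened to a $d_i\times d_i^\ell$ matrix. For each set $S$ of $L$ views, form the symmetric block matrix
$$(M_S)_{ij}=\frac{C_{ij}+\sum_{r=1}^Jc_r\mathcal K_{ij,r}}{L-1}\quad(i\ne j),\qquad (M_S)_{ii}=-\Lambda\sum_{\ell=2}^{q-1}\frac{Y_{i,\ell}\,\Pi_i^{\otimes\ell}\,Y_{i,\ell}^\top}{\ell!}. \tag{2}$$
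Start from $\Pi_i=0$ and $b=\tau\sigma^{-H}$, where $H$ is the least integer making $b>\rho$. Repeat $H$ times, for all views simultaneously,
$$b\leftarrow\sigma b,\qquad \Pi_i\leftarrow\phi\Big(L\sum_{S\ni i}\big[\phi(M_S/b)\big]_{ii}\Big). \tag{3}$$

For arbitrary loadings, run this on each pair of views separately with $L=2$. For aligned loadings, run it once on all views. In both cases the column spaces of the final matrices $\Pi_iC_{ij}$ together give the source of view $i$. Appendix C specifies the sample version.

**Theorem 4.2 (Upper bound).** *Let Assumptions 1 and 2 hold. Suppose that $\tau>\tau_q$, or that the model is aligned with redundancy $L$ and $\tau>\tau_{q,L}$. There is $C=C(N,q,\rho,\tau)$ such that, whenever*
$$\eta:=CK^C\log m\,\sqrt{m^{q/2}/n}\le1,$$
*the sample algorithm returns, with probability at least $0.9$:*

- *affine encoders of dimension exactly $m_i$ with $\gamma_{\min}(\hat f_i)^2\ge1-\eta^2$;*
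- *all overlap ranks, and the visibility pattern up to relabeling of the latents.*

*Its running time is polynomial in $n$ and $\max_id_i$.*

*Proof sketch.* The correction leaves source correlations unchanged. It multiplies the correlation of a degree-$\ell$ mode of the sources already found by $p(\ell)$. Degrees below $q$ are penalized by the diagonal blocks, and higher degrees score at most $\tau_{q,L}$. Any other nonlinear mode involves a factor weaker than $b$. Each round therefore exposes a new band of sources. A dimension-free bound on contracted cumulants keeps estimation errors from growing with $m$ between rounds. Appendix C gives the full proof. □

### 4.3 The Staircase and the Role of Visibility

Fix $N$, $\gamma\in(0,1)$, and a sufficiently large $K$. For a class of models, let $n^\star(m)$ be the least sample size at which some learner achieves $\min_i\gamma_{\min}(\hat f_i)\ge\gamma$ with probability at least $0.9$ on every model in the class.

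**Theorem 4.3 (Minimax sample complexity).** *Let $q\ge3$ and $\tau_q<\tau<\tau_{q-1}$. For the class given by Assumptions 1 and 2, there are $c_1,c_2>0$ such that, for large $m$,*
$$c_1\,m^{q/2}\le n^\star(m)\le c_2\,m^{q/2}\log^2m .$$
*The same bounds hold for the aligned subclass with redundancy $L\le N$ when $\tau_{q,L}<\tau<\tau_{q-1,L}$.*

*Proof.* Theorem 4.2 gives the upper bound. For the lower bound, apply Theorem 4.1 at order $q-1$, taking $L=2$ in the first case. Use $k=\lfloor(m-1)/2\rfloor$, with $2k$ latents seen by views $1,\dots,L$ and one seen by all views. The resulting models satisfy both assumptions with $K$ independent of $m$. □

By Proposition 1, every step is a nonempty interval. Redundancy does not move the first two thresholds. However, $O(m^2\log^2m)$ samples suffice for aligned models once $L-1>1/(4e\delta\tau)$. The higher steps therefore come from factors seen by few views. They also require different observation maps, as the next result shows.

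**Theorem 4.4 (A repeated view).** *Let two views have the same $P_i$, $B_i$, and $g_i$, and let the assumptions hold with $q=4$. For every $\tau$ and $\rho$, $n^\star(m)=O(m^2\log^2m)$. If $\tau<\rho^3$, then also $n^\star(m)=\Omega(m^2)$.*

*Proof sketch.* With a shared encoder, Hermite coefficients enter as squares, so the filter $p(\ell)=1-\ell$ suppresses all degrees at once. See Appendix D. □

## 5 Numerical Example

For $\rho=0.6$, evaluating (1) gives $\tau_2=0.36$, $\tau_3=0.216$, $\tau_4\approx0.0152$, and $\tau_5\approx0.0075$.

| Weakest correlation | Samples, up to logarithms |
|---|---|
| $\tau>\tau_2$ | at most $m$ |
| $\tau_3<\tau<\tau_2$ | $m^{3/2}$ |
| $\tau_4<\tau<\tau_3$ | $m^2$ |
| $\tau_5<\tau<\tau_4$ | $m^{5/2}$ |

Anonymous (2027) observe drift at $\tau=0.45$ and at $\tau=0.2$. In high dimension the two cases differ. The first can be repaired at the usual linear sample cost. The second costs every method a further factor of $m$ in the worst case.

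## 6 Discussion

Dominance marks a change in the statistical difficulty of source recovery. Beyond it the sources remain identifiable, but the sample exponent increases without bound as the spectrum widens. In the worst case, making the strong factors less noisy makes a fixed weak factor harder to recover.

The matching bounds hold for Gaussian sources, fixed $K$, and $\tau$ off the thresholds. For growing feature dictionaries the upper bound remains polynomial in $K$, but we do not claim that this dependence is optimal. For rank estimation alone, our upper and lower exponents differ by up to one.

**Future Work.** The main open questions are the optimal dependence on the surplus dimension and the thresholds for redundancy $L>2$ with unaligned loadings.

## A Thresholds: Proof of Proposition 1

Put $h(p)=\max_{\ell\ge q}\rho^\ell[p(\ell)]_L$. On polynomials of degree at most $J$, this function is finite, sublinear, and positive for $p\ne0$. Hence the minimum in (1) is attained and positive.

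**Part 1.** Write a minimizer as $\prod_a(1-z_ax)$, and replace each $z_a\in\mathbb C$ by its nearest point in $[0,1/q]$. For $\ell\ge q$, the modulus $|1-z_a\ell|=\ell\,|1/\ell-z_a|$ does not increase. No real factor or conjugate pair of factors reverses its sign at $\ell$. So the new polynomial is a minimizer. It lies in $[0,1]$ on $[0,q]$ and satisfies $p(-1)\ge1$.

**Part 2.** For $q=2,3$, the only candidate is $p=1$. For $q=4$, take $p=1-x/4$ and use $\ell\rho^\ell\le1/(e\delta)$. The candidate $p(x-1)/p(-1)$ gives $\tau_{q+1,L}\le\rho\,\tau_{q,L}$.

**Part 3.** Taking $p=1$ gives $\tau_q\le\rho^q$. The Lagrange weights expressing $p(0)$ through $p(q),\dots,p(q+J)$ have moduli at most $\binom{q+J}{J}\binom Jl$, which sum to at most $4^q$. Thus $\tau_q\ge(\rho^{3/2}/4)^q$. This proves the first claim.

For the second, let $T_J$ be the Chebyshev polynomial, $J\ge1$. It satisfies $|T_J(1-2y)|\le e^{2Jy}$ for $y\ge0$. Taking $p(x)$ proportional to $T_J(1-(x-q)\delta/J)$ gives
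$$\tau_q\le 1/T_J(1+2\delta)=1/\cosh\big(2J\operatorname{arsinh}\sqrt\delta\big).$$

Conversely, suppose $q\delta\le1$. Put $s=\lfloor1/(q\delta)\rfloor$ and $a^2=q/s\le2q^2\delta$. At the nodes $q+sl^2$, $0\le l\le J$, the Lagrange weights for $p(0)$ satisfy
$$w_0=\prod_{l=1}^J\Big(1+\frac{a^2}{l^2}\Big)\le\frac{\sinh\pi a}{\pi a},\qquad |w_l|=w_0\,\frac{2a^2}{a^2+l^2}\,\frac{J!^2}{(J-l)!(J+l)!}\quad(l\ge1).$$
The last fraction is at most $e^{-l^2/(2J)}\le\rho^{sl^2}$. Since $1+\sum_{l\ge1}2a^2/(a^2+l^2)=\pi a\coth\pi a$, we obtain
$$\tau_q\ge\rho^q/\cosh\big(\pi q\sqrt{2\delta}\big).$$
These two bounds on $\tau_q$ prove the claim. □

## B Forged Features: Proofs of the Lower Bounds

### B.1 The dual of the threshold problem

Consider positive semidefinite $L\times L$ matrices $\Gamma_q,\dots,\Gamma_{\bar q}$, where $\bar q\ge q+2$ and $\Gamma_{\bar q}$ has positive diagonal. We call them a *forging sequence* if $\Phi(x)=\sum_\ell\Gamma_\ell x^\ell$ satisfies
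$$\Phi_{ii}(1)=1,\qquad (x-\rho)^{J+1}\text{ divides }\Phi_{ij}(x)-\tau\quad(i\ne j). \tag{4}$$

**Lemma 1.** *If $\tau<\tau_{q,L}$, a forging sequence exists.*

*Proof.* Work in the dual of the space of polynomials of degree at most $J$, and write $\mathrm{ev}_\ell$ for evaluation at $\ell$. Let $\mathcal C$ be the convex hull of the functionals $\rho^\ell\mathrm{ev}_\ell$ and $-\rho^\ell\mathrm{ev}_\ell/(L-1)$, $\ell\ge q$.

The support function of $\mathcal C$ is the function $h$ of Appendix A, so $0$ is an interior point. Since $h(p)\ge\tau_{q,L}\,p(0)$ for all $p$, the closure of $\mathcal C$ contains $\tau_{q,L}\mathrm{ev}_0$. Hence $\tau'\mathrm{ev}_0\in\mathcal C$ for $\tau<\tau'<\tau_{q,L}$.

Rescaling a finite convex combination by $\tau/\tau'$ gives weights $\lambda_\ell^\pm\ge0$ with total $\lambda<1$ such that
$$\sum_\ell a_\ell\rho^\ell p(\ell)=\tau p(0)\ \text{ for all }\deg p\le J,\qquad a_\ell:=\lambda_\ell^+-\frac{\lambda_\ell^-}{L-1}.$$
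Let $\Gamma_\ell$ have diagonal entries $\lambda_\ell^++\lambda_\ell^-$ and off-diagonal entries $a_\ell$. It is positive semidefinite. Choose $\bar q\ge q+2$ beyond the support of the weights, and put $\Gamma_{\bar q}=(1-\lambda)I$. Taking $p=(x)_r$ for $0\le r\le J$ gives (4). □

### B.2 Forged features resemble a weak factor

Let $v_1,\dots,v_L\in\mathbb R^k$ be jointly Gaussian and standard, with $\mathrm{Cov}(v_i,v_j)=\rho I$. Let $\chi$ be the degree-$J$ Taylor polynomial of $(1+y)^{-1/2}$ at zero. Define
$$\theta(v)=\chi\Big(\frac{|v|^2}{k}-1\Big)\frac{v}{\sqrt k},\qquad F_i(v)=\sum_{\ell=q}^{\bar q}\big\langle\Xi_{i,\ell},\theta(v)^{\otimes\ell}\big\rangle .$$
Here, independently for every $\ell$ and every tensor entry, the corresponding entries of $\Xi_{1,\ell},\dots,\Xi_{L,\ell}$ have law $\mathcal N(0,\Gamma_\ell)$. Each $F_i$ is a polynomial of bounded degree and is almost surely not affine.

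Take $n$ independent copies $(v_i^b)_{i\le L}$ and write $\theta_i^b=\theta(v_i^b)$. Given these copies, the values $F_i(v_i^b)$ are jointly $\mathcal N(0,\Omega)$, where
$$\Omega_{ib,jb'}=\Phi_{ij}\big(\langle\theta_i^b,\theta_j^{b'}\rangle\big).$$
A true weak factor would have covariance $\Omega_0=I_n\otimes\big((1-\tau)I+\tau\mathbf 1\mathbf 1^\top\big)$.

**Lemma 2.** *For $n\le k^{(q+1)/2}$, there is an event $\mathcal U$, determined by the $v_i^b$, with $\Pr(\mathcal U)\to1$ and*
$$\mathbb E\big[\mathbf 1_{\mathcal U}\,\mathrm{KL}\big(\mathcal N(0,\Omega)\,\|\,\mathcal N(0,\Omega_0)\big)\big]\le C\big(nk^{-\lfloor q/2\rfloor}+n^2k^{-q}\big).$$
*The constant does not depend on $n$ or $k$.*

*Proof.* **Step 1: Entrywise estimates.** The variable $y=|v|^2/k-1$ is $O(k^{-1/2})$ in every $L^r$, and $y^{J+1}$ divides $(1+y)\chi(y)^2-1$. Thus, in every fixed $L^r$,
$$|\theta_i^b|^2-1=O(k^{-(J+1)/2}),$$
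$$\langle\theta_i^b,\theta_j^b\rangle-\rho=O(k^{-1/2})\ \ (i\ne j),\qquad \langle\theta_i^b,\theta_j^{b'}\rangle=O(k^{-1/2})\ \ (b\ne b').$$
By (4), entries of $\Omega-\Omega_0$ with $b=b'$ have mean square $O(k^{-J-1})$. Since $x^q$ divides $\Phi$, the others have mean square $O(k^{-q})$. Therefore
$$\mathbb E\|\Omega-\Omega_0\|_F^2\le C(nk^{-J-1}+n^2k^{-q}).$$

**Step 2: Nondegeneracy.** Let $G$ be the entrywise $\bar q$-th power of the Gram matrix of the $\theta_i^b$. Its entries with $b\ne b'$ have total mean square $O(n^2k^{-\bar q})=O(1/k)$. By Markov's inequality with a large moment and a union bound, its $n$ diagonal blocks converge uniformly in probability to $(1-\rho^{\bar q})I+\rho^{\bar q}\mathbf 1\mathbf 1^\top$.

So $\mathcal U=\{G\succeq\tfrac12(1-\rho^{\bar q})I\}$ has probability tending to one. By the Schur product theorem, every degree contributes a positive semidefinite term to $\Omega$. On $\mathcal U$, the same theorem bounds the top-degree term below, giving
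$$\Omega\succeq\tfrac12(1-\rho^{\bar q})\min_i(\Gamma_{\bar q})_{ii}\,I .$$

**Step 3: Divergence.** The divergence is $\frac12\sum(\mu-1-\log\mu)$, summed over the eigenvalues of $\Omega_0^{-1/2}\Omega\,\Omega_0^{-1/2}$. On $\mathcal U$ these are bounded below, so the sum is at most $C\|\Omega-\Omega_0\|_F^2$. □

*Proof of Corollary 1.* Replace the $k'$ weak coordinates by independent copies of $F$, all evaluated on the strong coordinates. The conditional divergences add. By Lemma 2 and Pinsker's inequality, the batch law averaged over the forgeries is within $o(1)$ in total variation of the true batch law. Some realization has expected loss no greater than the average, which proves part 1.

For part 2, take $k'=1$ and compare $x_i=(v_i,F_i(v_i))$ with $x_i=(v_i,w_i)$, where $w_i$ is a true weak coordinate. □

### B.3 Proof of Theorem 4.1

**Step 1: Two experiments.** Among the $2k$ distinguished latents, give $k$ correlation $\rho$ and $k$ correlation $\tau$. Call their whitened source coordinates $v_i$ and $w_i$. Give all other latents correlation $\rho$, with coordinates $z_i$. Correlation $t$ is obtained from the diagonal loading $\sqrt{t/(1-t)}$.

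Draw $F$ as above and a Haar matrix $O\in O(k+1)$. Set
$$x_i=\big(z_i,\ v_i,\ O(w_i,F_i(v_i))\big)\quad(i\le L),\qquad x_i=z_i\quad(i>L).$$
These models have the stated form. Let $d=m_1+1$, and let $\nu\in\mathbb R^d$ be the last column of $O$, padded with zeros. Then $(I-\nu\nu^\top)x_1$ is an isometric image of $u_1$.

Draw the $n$ training samples and $n'=\lceil k\log^2k\rceil$ further samples. Let $\mathbb P$ be the joint law of $O$, the sources, and the observations. Define $\mathbb Q$ by replacing the values of $F$ with an independent true weak factor. Under $\mathbb Q$, rotation invariance makes the observations independent of $\nu$, and $x_1$ is standard Gaussian.

Since $\lfloor q/2\rfloor\ge(q-1)/2$, Lemma 2 applied to $n+n'$ samples gives, for $c_0\le1/2$ and large $k$,
$$\mathrm{KL}\big(\mathbb P(\cdot\mid\mathcal U)\,\|\,\mathbb Q(\cdot\mid\mathcal U)\big)\le Cc_0k. \tag{5}$$

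**Step 2: An observable consequence of recovery.** Let $M=\lceil8/\gamma^2\rceil$. With $Z$ standard normal, choose $\zeta>0$ so that
$$\int_0^\infty\big(\Pr(Z^2>t)-(M+1)\zeta\big)_+dt\ge1-\gamma^2/4. \tag{6}$$
Write $x^b$ for the first view of the further samples. Call a unit vector $\nu'$ *explained* if there are an affine map $A$ and a set $\mathcal I$ of at least $(1-\zeta)n'$ indices such that
$$\frac1{n'}\sum_{b\in\mathcal I}r_br_b^\top\preceq\Big(1-\frac{\gamma^2}2\Big)I,\qquad r_b=(I-\nu'\nu'^\top)x^b-A(\hat f_1(x^b)).$$
Let $\mathcal A$ be the event that $\nu$ is explained.

Under $\mathbb P$, condition on the model and on an encoder with $\gamma_{\min}\ge\gamma$. The population regression residual for $\nu$ satisfies $\mathbb E\,rr^\top\preceq(1-\gamma^2)I$. Discard the samples with $|r_b|^2>2d/\zeta$. Each is discarded with probability at most $\zeta/2$, so at most $\zeta n'$ are discarded with probability $1-o(1)$. By the matrix Chernoff inequality (Tropp, 2012), the remaining sum violates the required bound with probability at most $d\,e^{-c'n'/d}=o(1)$. Hence
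$$\mathbb P(\gamma_{\min}\ge\gamma)\le\mathbb P(\mathcal A)+o(1). \tag{7}$$

**Step 3: Few directions are explained under $\mathbb Q$.** Slabs in $\mathbb R^d$ have VC dimension $O(d)$, and $n'/d\to\infty$. So, outside an event of probability $e^{-k}$, every slab has empirical frequency within $\zeta$ of its Gaussian measure. Centered slabs have the largest measure for their width. Hence (6) shows that every $\mathcal I$ with $|\mathcal I|\ge(1-M\zeta)n'$ satisfies
$$\Sigma_{\mathcal I}:=\frac1{n'}\sum_{b\in\mathcal I}(x^b-\bar x_{\mathcal I})(x^b-\bar x_{\mathcal I})^\top\succeq(1-\gamma^2/4)I .$$

Suppose $\nu_1,\dots,\nu_M$ are explained, and let $\mathcal I$ be the intersection of their index sets. Regress $x$ on $(1,\hat f_1(x))$ over $\mathcal I$. Let $\Sigma_{\rm res}$ be the residual scatter matrix divided by $n'$.

The centered fitted values have rank at most $d-1$. Thus $\Sigma_{\rm res}=\Sigma_{\mathcal I}^{1/2}(I-W)\Sigma_{\mathcal I}^{1/2}$ for some singular $W$ with $0\preceq W\preceq I$. Applying $\Sigma_{\mathcal I}^{1/2}$ to a unit null vector of $W$ gives a vector $a$ with
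$$\Sigma_{\rm res}\succeq aa^\top,\qquad |a|^2\ge1-\gamma^2/4 .$$
By optimality of least squares, $\xi^\top\Sigma_{\rm res}\xi\le1-\gamma^2/2$ for all unit $\xi\perp\nu_l$. So $|a|^2-\langle a,\nu_l\rangle^2\le1-\gamma^2/2$, which implies $\langle a,\nu_l\rangle^2\ge\gamma^2|a|^2/4$.

Summing over $l$ shows that the Gram matrix of the $\nu_l$ has norm at least $2$. Some pair therefore satisfies $|\langle\nu_l,\nu_{l'}\rangle|>1/M$. Consequently, the explained vectors in the support of $\nu$ are covered by fewer than $M$ sets of the form $\{|\langle\cdot,\nu_l\rangle|>1/M\}$. Under $\mathbb Q$, the vector $\nu$ is uniform on a $k$-sphere and independent of these sets. Hence
$$\mathbb Q(\mathcal A)\le e^{-k}+2Me^{-k/(2M^2)}.$$

**Step 4: Change of measure.** By data processing and (5),
$$\mathbb P(\mathcal A\mid\mathcal U)\le\frac{Cc_0k+\log2}{\log(1/\mathbb Q(\mathcal A\mid\mathcal U))}\le2CM^2c_0+o(1).$$
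For small $c_0$, (7) shows that the success probability averaged over $(O,F)$ is below $\varepsilon$. It is therefore below $\varepsilon$ for some model. □

## C Cumulant-filtered CCA: Proof of Theorem 4.2

We write $\lesssim$ for an inequality up to a factor $CK^C$, with $C=C(N,q,\rho,\tau)$. The algorithm is equivariant under invertible affine maps of each view, so we take $x_i=(u_i,\psi_i)$.

Both uses of the algorithm have the following form after rotating each $u_i$. Source coordinates are labeled by factors $a$, and
$$\mathrm{Cov}(u_{ia},u_{ja'})=t_a\mathbf 1\{a=a'\}\qquad(i\ne j).$$
Each factor is either private to one view, with $t_a=0$, or is seen by at least $L$ views, with $t_a\in[\tau,\rho]$. For a pair with arbitrary loadings, this is the singular value decomposition of $R_{ij}$.

Let $H_{\mathbf k}$ be the normalized Hermite polynomials, indexed by multi-indices over factors. Mehler's formula states that
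$$\mathbb E[H_{\mathbf k}(u_i)H_{\mathbf k'}(u_j)]=t^{\mathbf k}\mathbf 1\{\mathbf k=\mathbf k'\}.$$
Hence $C_{ij}$ is block diagonal with respect to $(u,\psi)$, and $\|C_{ij}\|\le\rho$. The joint covariance $\Sigma$ of a pair has spectrum in $[1-\rho,1+\rho]$.

### C.1 The population iteration

The source part of $y=\Sigma^{-1}(x_i,x_j)$ is Gaussian. Exponential tilting by one of its coordinates $y_a$ translates the corresponding coordinate of $(u_i,u_j)$. Differentiating a cumulant along this tilt gives
$$\mathrm{cum}(h_1,\dots,h_l,y_a)=\sum_{s=1}^l\mathrm{cum}(h_1,\dots,\partial_ah_s,\dots,h_l). \tag{8}$$
Within a single view, the same identity holds with $u_{ia}$ in place of $y_a$. Recall also that a cumulant of order at least two vanishes if one argument is constant.

Call the state *$b$-admissible* if $\Pi_i=\mathrm{diag}(\omega_a)\oplus0$, where the weights $\omega_a\in[0,1]$ do not depend on the view, vanish on private factors, and equal $1$ whenever $t_a\ge b$.

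**Lemma 3 (Filter).** *In a $b$-admissible state, $M_S$ is block diagonal with respect to $(u,\psi)$. Its source block has off-diagonal blocks $R_{ij}/(L-1)$ and zero diagonal blocks. Its $\psi$ block is at most $\beta I$, where $\beta=\max\{\tau_{q,L},\rho b\}$.*

*Proof.* **Step 1: Hermite multipliers.** Identify a vector in $\mathbb R^{d_i}$ with the corresponding function $f_i=\sum f_{i,\mathbf k}H_{\mathbf k}(u_i)$. Put $f_{i,\mathbf k}=0$ if view $i$ does not see the support of $\mathbf k$. By (8),
$$f_i^\top\mathcal K_{ij,r}f_j=\sum_{a_1,\dots,a_r}\Big(\prod_h\omega_{a_h}t_{a_h}\Big)\mathrm{Cov}\big(\partial_{a_1\cdots a_r}f_i,\ \partial_{a_1\cdots a_r}f_j\big),$$
$$f_i^\top(M_S)_{ii}f_i=-\Lambda\sum_{2\le|\mathbf k|<q}\omega^{\mathbf k}f_{i,\mathbf k}^2 .$$
Both bilinear forms vanish when either argument is linear in the source. This proves the first two claims.

Represent $\mathbf k$ by $|\mathbf k|$ tokens, of which $k_a$ have type $a$. Retain each token of type $a$ independently with probability $\omega_a$, and let $X$ be the number retained. Since $\partial_aH_{\mathbf k}=\sqrt{k_a}H_{\mathbf k-e_a}$, the sum over $a_1,\dots,a_r$ counts ordered $r$-tuples of distinct tokens. Therefore
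$$f_i^\top\mathcal K_{ij,r}f_j=\sum_{|\mathbf k|>r}t^{\mathbf k}\,\mathbb E[(X)_r]\,f_{i,\mathbf k}f_{j,\mathbf k}. \tag{9}$$
So the numerator of the off-diagonal block in (2) has multiplier
$$\mu_{\mathbf k}=\mathbb E\big[t^{\mathbf k}p_{\mathbf k}(X)\big],\qquad p_{\mathbf k}(x)=\sum_{r\le J,\ r<|\mathbf k|}c_r(x)_r .$$

**Step 2: Bounding the multipliers.** Let $|\mathbf k|\ge2$. There are three cases for $X$.

- If $X\ge q$, then $p_{\mathbf k}=p$ and $t^{\mathbf k}[p(X)]_L\le\rho^X[p(X)]_L\le\tau_{q,L}$.
- If $X<q$ and $X<|\mathbf k|$, then $p_{\mathbf k}(X)=p(X)\in[0,1]$. A token was dropped, so its factor has $t_a<b$. Hence $t^{\mathbf k}\le\rho b$.
- If $X=|\mathbf k|<q$, then $|p_{\mathbf k}(X)|\le\Lambda$. This case has probability $\omega^{\mathbf k}\mathbf 1\{|\mathbf k|<q\}$.

By convexity,
$$[\mu_{\mathbf k}]_L\le\beta+\Lambda\omega^{\mathbf k}\mathbf 1\{|\mathbf k|<q\}.$$
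The matrix $\mathbf 1\mathbf 1^\top-I$ of size $L$ has eigenvalues $L-1$ and $-1$. Thus
$$\frac{\mu_{\mathbf k}}{L-1}\sum_{i\ne j}f_{i,\mathbf k}f_{j,\mathbf k}\le[\mu_{\mathbf k}]_L\sum_if_{i,\mathbf k}^2 .$$
The diagonal blocks cancel the term containing $\Lambda$. Summing over $\mathbf k$ proves the last claim. □

The initial state is admissible because $b>\rho$. Suppose the state is $b$-admissible with $b\ge\tau$. Then $\beta\le\sigma^2b$, so $\phi(M_S/(\sigma b))$ vanishes on the $\psi$ block.

The source block of $M_S$ is a direct sum over factors. A factor $a$ seen by $l$ members of $S$ contributes the $l\times l$ matrix $t_a(\mathbf 1\mathbf 1^\top-I)/(L-1)$. The corresponding diagonal entries of $\phi(M_S/(\sigma b))$ are
$$\frac1l\,\phi\Big(\frac{t_a(l-1)}{\sigma b(L-1)}\Big).$$
By symmetry, their sum over $S\ni i$ is the same for every view $i$ that sees $a$. It is zero for private factors. It is at least $1/L$ when $t_a\ge\sigma b$, because some $S\ni i$ has $l=L$.

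Hence (3) produces a $\sigma b$-admissible state. The final state is $\tau$-admissible, and so
$$\Pi_iC_{ij}=R_{ij}\oplus0. \tag{10}$$

### C.2 Dimension-free stability

Fix a pair and write $x=(x_i,x_j)\in\mathbb R^d$, where $d\lesssim m$. Let $\iota(D)$ be the $d\times d$ matrix with $D$ in block $(i,j)$ and zeros elsewhere. Let $\mathcal K_r(A_1,\dots,A_r)$ be the contraction of $\mathrm{cum}(x_i,x_j^\top,y,\dots,y)$ with $A_1\otimes\cdots\otimes A_r$. Thus $\mathcal K_{ij,r}=\mathcal K_r(\iota(D),\dots,\iota(D))$.

**Lemma 4.** *The cumulant tensors of $x$ of orders $3,\dots,q$ have Frobenius norm $\lesssim1$. If $1\le r\le J$ and $A_h=\iota(D_h)+E_h$, then*
$$\|\mathcal K_r(A_1,\dots,A_r)\|\lesssim\prod_h\big(\|D_h\|+\|E_h\|_F\big).$$

*Proof.* The entries of $D_h$ in rows or columns indexed by $\psi$ form a matrix of rank at most $2K^2$, so they can be moved into $E_h$. By multilinearity and Cauchy–Schwarz, it then suffices to prove the following claim. A cumulant tensor of order between $3$ and $q$, contracted in source slots of $y$ with $D_1,\dots,D_s$ for some $s\ge0$, has Frobenius norm $\lesssim\prod_{h\le s}\|D_h\|$.

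The matrices $\Sigma^{\pm1}$ are bounded and preserve the splitting into $u$ and $\psi$. So we may take each uncontracted slot to be $\psi_i$, $\psi_j$, or the source part of $y$. If no slot contains $\psi$, the cumulant is Gaussian and vanishes.

Otherwise, (8) turns every Gaussian slot into a derivative of some $\psi$ factor. Expand the remaining cumulant as a bounded signed sum of expectations of products, with factors evaluated on independent copies of the sources.

Each $D_h$ joins a derivative in $u_i$ to a derivative in $u_j$. It therefore joins a $\psi_i$ factor to a $\psi_j$ factor, and never traces a factor against itself. So each product has the form $T_i(D_1\otimes\cdots\otimes D_s)T_j^\top$, where $T_i$ is a flattened tensor product of derivatives of $\psi_i$, and likewise for $T_j$. Its Frobenius norm is at most $\|T_i\|_F\|T_j\|_F\prod\|D_h\|$. Hölder's inequality and Assumption 2 finish the proof. □

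### C.3 Estimating cumulants

For $3\le\ell\le q$, form $\tilde x=\sum_{b=1}^\ell e^{2\pi\mathrm ib/\ell}x^{(b)}$ from $\ell$ independent samples. Its cumulants of order below $\ell$ vanish. Hence $\mathbb E\,\tilde x^{\otimes\ell}/\ell$ is the order-$\ell$ cumulant tensor of $x$ (Good, 1975).

Estimate this tensor by the real part of an empirical mean of order $n$ terms. Let $Z$ be the error, flattened to a $d\times d^{\ell-1}$ matrix.

**Lemma 5.** *If $n\ge m^{3/2}$ and $T$ is a fixed matrix with $d'\le d^q$ columns, then*
$$\mathbb E\|ZT\|\lesssim\|T\|\log m\,\sqrt{(m+d')/n}.$$
*The same bound holds for a single view.*

*Proof.* The source part $\tilde u$ of $\tilde x$ is complex Gaussian with bounded covariance and $\mathbb E\,\tilde u\tilde u^\top=0$. Wick's formula gives $\mathbb E|\langle A,\tilde u^{\otimes l}\rangle|^2\lesssim\|A\|_F^2$, and hypercontractivity extends this to $L^{24}$. Splitting off the at most $2K^2$ coordinates of $\tilde\psi$ and applying Hölder's inequality yields
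$$\|\langle A,\tilde x^{\otimes l}\rangle\|_{L^{12}}\lesssim\|A\|_F\qquad(l<q). \tag{11}$$

Theorem I of Tropp (2015) states that independent centered $d\times d'$ matrices $S_b$ satisfy
$$\mathbb E\Big\|\sum S_b\Big\|\le\sqrt{C_1v}+C_1\big(\mathbb E\max_b\|S_b\|^2\big)^{1/2}.$$
Here $C_1=4(1+2\lceil\log(d+d')\rceil)$ and $v=\max\{\|\sum\mathbb ES_bS_b^*\|,\|\sum\mathbb ES_b^*S_b\|\}$.

Take $\|T\|=1$, and let the $S_b$ be centered copies of $\tilde xw^\top$, where $w=T^\top\tilde x^{\otimes(\ell-1)}$. By (11), unit projections of $\tilde x$ and $w$ have $L^{12}$ norm $\lesssim1$. So $|\tilde x|\lesssim\sqrt d$ and $|w|\lesssim\sqrt{d'}$ in $L^{12}$.

Cauchy–Schwarz now gives $v\lesssim n(d+d')$. Sixth moments bound the maximum term by $\lesssim n^{1/6}\sqrt{dd'}\lesssim\sqrt{nd'}$. Dividing by $n$ proves the lemma. □

### C.4 The sample algorithm

Split the data into a constant number of equal parts. Use the first part to estimate covariances, which determine the whitening, $\hat C_{ij}$, and $\hat y$. In every round, estimate the cumulants on fresh parts. Use independent estimates for the two factors $Y_{i,\ell}$ in (2), and symmetrize the resulting matrix. All contractions reduce to inner products of sample vectors, so the running time is polynomial.

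Put $\eta_0=\log m\sqrt{m^{q/2}/n}$. Only boundedly many random quantities are estimated. By Markov's inequality, all bounds below hold together with probability at least $0.9$.

**Step 1: Covariances.** We have $\|\hat\Sigma-\Sigma\|\lesssim\sqrt{m/n}$. This is standard for the Gaussian block, and the other blocks have $\lesssim m$ entries, each of mean square $\lesssim1/n$.

Hence the empirical whitening matrix is $\hat W=I+O(\sqrt{m/n})$, and
$$\hat y=\hat W^{-1}\hat\Sigma^{-1}\Sigma y=(I+E)y,\qquad \|E\|_F\lesssim m/\sqrt n .$$
The matrices $\mathcal K_{ij,r}$ occur only when $q\ge4$, and then $\|E\|_F\lesssim\eta_0$.

**Step 2: Off-diagonal blocks.** Suppose $\|\hat\Pi_i-\Pi_i\|\lesssim\eta_0$ at the start of a round, and condition on the past. Up to multiplication by blocks of $\hat W$, the estimate of $\mathcal K_{ij,r}$ has mean $\mathcal K_r(\hat A,\dots,\hat A)$, where
$$\hat A=(I+E)^\top\iota(\hat\Pi_i\hat C_{ij})(I+E).$$
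The difference $\hat A-\iota(D)$ equals $\iota(D')+E'$ with $\|D'\|+\|E'\|_F\lesssim\eta_0$. By Lemma 4 and telescoping, the bias is $\lesssim\eta_0$.

The fluctuation is a submatrix of $ZT$ with $T=I\otimes\mathrm{vec}(\Sigma^{-1}\hat A\Sigma^{-1})^{\otimes r}$, so $\|T\|\lesssim m^{r/2}$. Lemma 5 bounds it by $\log m\sqrt{m^{r+1}/n}$. This is at most $\eta_0$ because $r+1\le q/2$.

**Step 3: Diagonal blocks.** Lemma 4 gives $\|Y_{i,\ell}\|\lesssim1$, so the errors in $\hat W$ and $\hat\Pi_i$ contribute $\lesssim\eta_0$. Write the two estimates as $Y+Z$ and $Y+Z'$, and let $V$ be the bounded tensor power between them. The remaining error is
$$ZV(Y+Z')^\top+YVZ'^\top .$$
Lemma 5 with $T=I$ gives $\|Z'\|\lesssim\log m\sqrt{m^\ell/n}$. Apply the lemma again to $Z'$ with $T=VY^\top$, and to $Z$ with $T=V(Y+Z')^\top$, conditionally on $Z'$. Both matrices have $d_i$ columns. Since $\ell+1\le q$, the error is
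$$\lesssim\log m\sqrt{m/n}+\log^2m\ \frac{m^{(\ell+1)/2}}{n}\le\eta_0+\eta_0^2 .$$

**Step 4: Iteration.** The function $\phi$ is Lipschitz in operator norm on symmetric matrices, uniformly in the dimension. Indeed, $\phi'$ has an integrable Fourier transform and $\|e^{\mathrm itA}-e^{\mathrm itB}\|\le|t|\,\|A-B\|$. So $\|\hat\Pi_i-\Pi_i\|\lesssim\eta_0$ after the round. There are $H=O(1)$ rounds, and (10) gives
$$\|\hat\Pi_i\hat C_{ij}-R_{ij}\oplus0\|\lesssim\eta_0 .$$

**Step 5: Encoders and ranks.** Retain the singular values of $\hat\Pi_i\hat C_{ij}$ above $\tau/2$. When $C$ is large and $\eta\le1$, this finds $r_{ij}$ exactly. By the Davis–Kahan theorem, it also estimates the projector $\Pi_{i|j}$ onto $\mathrm{col}(R_{ij})\oplus0$ with error $\lesssim\eta_0$.

The sum $\sum_j\Pi_{i|j}$ vanishes on the $\psi$ block. By Assumption 1, it is at least $I/K$ on the source block. Let $\hat f_i$ project the whitened features onto the eigenvectors of the estimated sum with eigenvalue above $1/(2K)$. This encoder has dimension $m_i$, and its largest principal angle to the source space is $\lesssim\eta_0$. This proves the bound on $\gamma_{\min}$.

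**Step 6: Visibility.** Let $A_i=\mathrm{Cov}(s_i)^{-1/2}B_i$, so that $\|A_i\|\le1$ and $R_{ij}=A_iP_iP_j^\top A_j^\top$. For a unit vector $w$,
$$1/K\le\sum_j|R_{ij}^\top w|\le N|A_i^\top w| .$$
Thus $\sigma_{\min}(A_i)\ge1/(NK)$.

The space $\mathrm{col}(R_{ij})$ is the image under $A_i$ of the coordinate space on $\mathcal V_i\cap\mathcal V_j$. For a nonempty set $S$ of other views, the kernel of $\sum_{j\in S}(I-\Pi_{i|j})$ therefore has dimension $|\mathcal V_i\cap\bigcap_{j\in S}\mathcal V_j|$.

For $w=A_ia$, let $a'$ be the part of $a$ outside this intersection. The distance from $w$ to the kernel is at most $|a'|$, while the quadratic form at $w$ is at least $\sigma_{\min}(A_i)^2|a'|^2$. So every nonzero eigenvalue is at least $(NK)^{-2}$, and thresholding recovers all intersection sizes. Inclusion–exclusion then gives the number of latents seen by each exact set of views. □

## D A Repeated View: Proof of Theorem 4.4

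**Upper bound.** Use the same whitening matrix and the same $\Pi$ for both views. Take $\sigma=\sqrt\rho$, let $M$ be the symmetric part of $C_{12}-\mathcal K_{12,1}$, and replace (3) by
$$b\leftarrow\sigma b,\qquad \Pi\leftarrow\phi(M/b).$$
In a $b$-admissible state, $M$ is block diagonal with source block $\mathrm{diag}(t_a)$. Since $\psi_1=\psi_2$, (9) shows that on the $\psi$ block
$$f^\top Mf=\sum_{|\mathbf k|\ge2}t^{\mathbf k}\,\mathbb E[1-X]\,f_{\mathbf k}^2\le\sum_{|\mathbf k|\ge2}t^{\mathbf k}\Pr(X=0)f_{\mathbf k}^2\le\rho b\,|f|^2 .$$
So each round turns a $b$-admissible state into a $\sigma b$-admissible one. Only cumulants of order four are used, and Appendix C.4 applies with $q=4$.

**Lower bound.** Let $\tau<\rho^3$. Choose $\bar q\ge5$ with $\rho^{\bar q}<\tau$, and $\lambda\in(0,1)$ with $\lambda\rho^3+(1-\lambda)\rho^{\bar q}=\tau$. Then $\Gamma_3=\lambda\mathbf 1\mathbf 1^\top$ and $\Gamma_{\bar q}=(1-\lambda)\mathbf 1\mathbf 1^\top$, with all other $\Gamma_\ell=0$, form a forging sequence for $q=3$. It gives $F_1=F_2$, and hence $g_1=g_2$. Appendices B.2 and B.3 use only the forging sequence, so they yield $n^\star(m)=\Omega(m^2)$. □
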